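\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\It}{\widetilde{I}}

\begin{document}
\title{Delayed rate control of an epidemic:\\ an elementary proof of the stability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galante, Ravazzi, Garetto and Leonardi studied an epidemic in which restrictions respond to the rate of new infections after a constant delay $d$. For a constant susceptible population and a basic reproduction number above one, their first-order analysis places the loss of stability at $d=\pi/(2\gamma)$, where $1/\gamma$ is the mean infectious period. We prove this threshold with calculus alone. Our argument applies directly to the nonlinear model, whose equilibrium is locally exponentially stable below the threshold and unstable above it. At the threshold, the first-order equation is stable but not asymptotically stable. The simplification is in the stability half, where one integral inequality replaces the location of characteristic roots, the passage from roots to decay, and the principle of linearized stability. The instability half follows a short argument of Wright and Nussbaum.
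\end{abstract}

\section{Introduction}
A policymaker who tries to hold new infections at a target level has to act on old data. If the data are too old, each correction overshoots and the epidemic oscillates. Galante \emph{et al.} quantify this effect in \cite[Theorem~1]{GRGL}: with a constant feedback delay $d$ and mean infectious period $1/\gamma$, stability is lost at $\gamma d=\pi/2$. That theorem is the subject of this paper. Their results on distributed delays and hospital-based control are not considered here.

Near its equilibrium, the closed-loop model is Wright's equation \cite{Wright} in different variables. The threshold is therefore classical, and a new proof should be compared with the classical ones as well as with that of \cite{GRGL}.

\subsection{Stability via characteristic roots}
The argument of \cite{GRGL} drops the nonlinear terms and examines oscillating exponential solutions. The standard way to turn this into a stability proof has three steps. First, all roots of $z+\gamma e^{-zd}=0$ are shown to lie in the open left half-plane \cite{Hayes}. Second, these infinitely many roots are shown to govern every solution of the linear equation, by Laplace inversion or by the spectral theory of the solution semigroup. Third, decay is transferred to the nonlinear equation through a variation-of-constants formula. The first step is short. The other two rest on the general theory of delay equations, for which we refer to \cite{HVL,Nishiguchi}.

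Instability for $\gamma d>\pi/2$ needs much less. Wright \cite{Wright} obtained it from a single root and a slowly oscillating solution, and Nussbaum \cite{Nussbaum} adapted the argument to general negative feedback.

\subsection{Stability via direct estimates}
Bounding successive extrema of a solution is elementary, and leads to the constant $3/2$ in place of $\pi/2$ \cite{Wright}. For variable delays $3/2$ cannot be improved; see \cite{LTT} and the review \cite{BBD}.

Lyapunov functionals of complete type \cite{KZ} reach the exact threshold. They are built from a delay Lyapunov matrix, and their positivity requires a separate argument \cite{BGS}. Inequalities of Wirtinger type are an established tool for deriving sufficient stability conditions from more explicit functionals \cite{LF,SG}. These works are the closest in method to ours.

\subsection{Main contribution}
We use a Wirtinger-type inequality whose only boundary term is the product of the two endpoint values. This product is also the derivative of the usual Lur'e--Postnikov energy, that is, the primitive of the feedback function. Combining the two facts gives a Lyapunov functional with two nonnegative terms, which decreases near the equilibrium for every $\gamma d<\pi/2$. The calculation is the same for linear and nonlinear feedback, so no perturbation step is needed.

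The inequality itself is classical: it is the least-action property of a harmonic oscillator over a quarter of its period. Our contribution is the resulting stability proof, which we have not seen elsewhere. For instability we give the Wright--Nussbaum argument in full and claim no novelty. None of the cited results is used as an input to a proof.

\subsection{Outline of the paper}
Section~\ref{sec:model} recalls the model and normalizes it. Section~\ref{sec:control} states and proves the theorem, and Section~\ref{sec:conc} closes the paper.

\section{Base model}\label{sec:model}
In \cite{GRGL}, a population of size $N$ is divided into classes with contact rate $r$, mortality $p$ and frequency $f_{r,p}$. The state variable is the number of infected contacts $\It=\sum_{r,p}rI_{r,p}$. As in that paper's stability analysis, the susceptible populations are frozen at $S_{r,p}=Nf_{r,p}$. With infection strength $\sigma$ and restriction level $\rho(t)\ge1$, this gives
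\[
\dot{\It}(t)=\gamma\left(\frac{\mathcal R_0}{\rho(t)}-1\right)\It(t),
\qquad
\mathcal R_0=\frac{\sigma\,\mathbb E[r^2]}{\gamma\,\mathbb E[r]} .
\]
The uncontrolled rate of new infections is $\lambda_U=\sigma\It$. Rate control with target $\lambda_C>0$ and delay $d>0$ sets
\[
\rho(t)=\max\{1,\lambda_U(t-d)/\lambda_C\}.
\]
Writing $\It^*=\mathcal R_0\lambda_C/\sigma$, we obtain the closed loop
\begin{equation}\label{eq:loop}
\dot{\It}(t)=\gamma\left(\min\left\{\mathcal R_0,\frac{\It^*}{\It(t-d)}\right\}-1\right)\It(t),
\end{equation}
with a positive continuous history on $[-d,0]$. We assume $\mathcal R_0>1$, as is implicit in \cite{GRGL}, so that $\It^*$ is an equilibrium at which restrictions are active. To first order, the deviation $\eta=\It-\It^*$ obeys
\begin{equation}\label{eq:lin}
\dot\eta(t)=-\gamma\,\eta(t-d).
\end{equation}

Put $a=\gamma d$. Both equations take the form
\begin{equation}\label{eq:x}
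\dot x(t)=-g(x(t-1)),\qquad t\ge0 .
\end{equation}
For \eqref{eq:lin}, take $x(t)=\eta(td)$ and $g(u)=au$. For \eqref{eq:loop}, take
\begin{equation}\label{eq:change}
x(t)=\log\frac{\It^*}{\It(td)},\qquad
g(u)=a\bigl(\min\{\mathcal R_0,e^u\}-1\bigr).
\end{equation}
Without the cap $\mathcal R_0$, the latter is Wright's equation.

We use only the following properties of $g$: it is continuous, $ug(u)>0$ for $u\ne0$, and it is $C^1$ near $0$ with $g'(0)=a$. Integrating \eqref{eq:x} over successive unit intervals shows that each continuous history on $[-1,0]$ has a unique global solution, which is $C^1$ on $[0,\infty)$.

\section{Rate control with a constant delay}\label{sec:control}
Stability is meant in the sense of Lyapunov, with histories measured in the supremum norm.

\begin{theorem}[Delay threshold]\label{thm:main}
Assume $S_{r,p}=Nf_{r,p}$ and $\mathcal R_0>1$.
\begin{enumerate}
\item[(i)] If $d<\pi/(2\gamma)$, then $\It^*$ is locally exponentially stable for \eqref{eq:loop}, and every solution of \eqref{eq:lin} decays exponentially.
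\item[(ii)] If $d>\pi/(2\gamma)$, then $\It^*$ is unstable for \eqref{eq:loop}, and \eqref{eq:lin} has unbounded solutions.
\item[(iii)] If $d=\pi/(2\gamma)$, then the zero solution of \eqref{eq:lin} is stable but not asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
The threshold is printed as $\frac{\pi}{2}\gamma$ in \cite[Theorem~1]{GRGL}, a misprint for the value $\pi/(2\gamma)$ found in its proof. That statement also counts the endpoint as unstable. What its proof exhibits there is an undamped oscillation of \eqref{eq:lin}, which is covered by (iii). The endpoint claim cannot be read as Lyapunov instability. For \eqref{eq:lin} this follows from (iii). For Wright's equation, the nonlinear terms are known to be stabilizing at $a=\pi/2$ \cite{CMP,BJ}, a fact that we neither use nor reprove.
\end{remark}

\subsection{Stability below the threshold}
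Throughout, let $k=\pi/2$.

\begin{lemma}[Quarter-period inequality]\label{lem:quarter}
Every real $y\in C^1[0,1]$ satisfies
\[
-\pi\,y(0)y(1)\le\int_0^1\bigl(\dot y^2-k^2y^2\bigr)\diff s .
\]
\end{lemma}

\begin{proof}
Write $y=v+w$ with $v(s)=y(0)\cos ks+y(1)\sin ks$, so that $w(0)=w(1)=0$. Since $\ddot v=-k^2v$, integration by parts gives
\[
\int_0^1(\dot y^2-k^2y^2)
=\bigl[\dot v\,(v+2w)\bigr]_0^1+\int_0^1(\dot w^2-k^2w^2).
\]
The boundary term equals $-\pi y(0)y(1)$, because $\dot v(0)=ky(1)$ and $\dot v(1)=-ky(0)$. Moreover $2|w(s)|\le\int_0^1|\dot w|$, so $4w(s)^2\le\int_0^1\dot w^2$ for every $s$. As $k^2<4$, the last integral in the display is nonnegative.
\end{proof}

\begin{proposition}[Slope at most $\pi/2$]\label{prop:stable}
Suppose that $g$ is $C^1$ on $[-\ell,\ell]$, with $0<m\le g'\le b\le k$ there. Let $x$ solve \eqref{eq:x}, and set
\[
\delta=\max_{[-1,0]}|x|,\qquad K=3\sqrt{\frac{kb+b^4}{km}} .
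\]
If $K\delta<\ell$, then $|x(t)|\le K\delta$ for all $t\ge0$. If also $b<k$, then $|x(t)|\le C\delta e^{-ct}$, where $C,c>0$ depend only on $m$ and $b$.
\end{proposition}

\begin{proof}
Let $y(t)=g(x(t))$ and $Q(t)=\int_{t-1}^t y(s)^2\diff s$. For $t\ge1$ define
\begin{equation}\label{eq:V}
V(t)=\pi\int_0^{x(t)}g(u)\diff u+b^2\int_{t-1}^tQ(s)\diff s .
\end{equation}
As long as $x$ has remained in $[-\ell,\ell]$, the chain rule gives $|\dot y(s)|\le b|y(s-1)|$ for $s\ge0$. Lemma~\ref{lem:quarter} on $[t-1,t]$ then yields
\[
-\pi\,y(t)y(t-1)\le b^2Q(t-1)-k^2Q(t),
\]
and therefore
\begin{align}
\dot V(t)&=-\pi\,y(t)y(t-1)+b^2Q(t)-b^2Q(t-1)\nonumber\\
&\le-(k^2-b^2)\,Q(t)\le0. \label{eq:decay}
\end{align}
Both conclusions follow from this inequality.

\emph{Boundedness.} On $[-1,1]$ we have $|x|\le(1+b)\delta\le3\delta\le K\delta$, so $V(1)\le9(kb+b^4)\delta^2$. From $t=1$ up to and including the first time at which $|x|=\ell$, if there is one,
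\begin{equation}\label{eq:bound}
km\,x(t)^2\le V(t)\le V(1)\le km\,K^2\delta^2 .
\end{equation}
Since $K\delta<\ell$, there is no such time. Thus \eqref{eq:decay} and \eqref{eq:bound} hold for all $t\ge1$.

\emph{Decay.} Let $b<k$. From $g'\ge m$ we get $\int_0^u g\le g(u)^2/(2m)$ for $|u|\le\ell$. Hence
\[
V(s)\le\frac km\,y(s)^2+b^2\int_{s-2}^s y^2 .
\]
Put $B=k/m+b^2$. For $t\ge1$ we use, in turn, the monotonicity of $V$, this bound, an exchange of integrals, and \eqref{eq:decay}:
\begin{align*}
V(t+4)&\le\int_{t+2}^{t+3}V\le B\int_t^{t+3}y^2\le B\int_t^{t+4}Q\\
&\le\frac{B}{k^2-b^2}\bigl(V(t)-V(t+4)\bigr).
\end{align*}
So $V(t+4)\le qV(t)$ with $q=B/(B+k^2-b^2)<1$. Together with \eqref{eq:bound}, this gives the exponential estimate.
\end{proof}

\subsection{Instability above the threshold}
The next proof is the argument of \cite{Wright,Nussbaum}.

\begin{proposition}[Slope above $\pi/2$]\label{prop:unstable}
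For each $a>k$ there is $\varepsilon>0$ with the following property. Suppose that $|g(u)-au|\le\varepsilon|u|$ on $[-\ell,\ell]$. Then, for every $\delta>0$, the solution of \eqref{eq:x} with history $x(s)=\delta s$ satisfies $\sup_{t\ge0}|x(t)|>\ell$.
\end{proposition}

\begin{proof}
The function $(\omega/\sin\omega)e^{-\omega\cot\omega}$ equals $k$ at $\omega=k$ and tends to infinity as $\omega\uparrow\pi$. It therefore equals $a$ at some $\omega\in(k,\pi)$. Put $\beta=-\omega\cot\omega>0$. Then
\[
z=\beta+i\omega=-\frac{\omega}{\sin\omega}\,e^{-i\omega}
\quad\text{satisfies}\quad z=-ae^{-z}.
\]
Fix $0<\varepsilon<\beta\cos(\omega/2)$, and suppose for a contradiction that $M=\sup_{t\ge0}|x(t)|\le\ell$.

Call $\tau\ge0$ a \emph{crossing} if $x(\tau)=0$ and $x$ has no zero in $[\tau-1,\tau)$. The time $0$ is a crossing. After a crossing, $\dot x$ has one strict sign on $[\tau,\tau+1)$, so $|x|$ increases there. Then $|x|$ decreases until the next zero, because $x(t)$ and $x(t-1)$ have the same sign. That zero, if it exists, exceeds $\tau+1$ and is again a crossing. Consequently
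\begin{equation}\label{eq:M}
M=\sup_{\tau\text{ crossing}}|x(\tau+1)|>0 .
\end{equation}

Let $h(t)=\dot x(t)+ax(t-1)$, so that $|h(t)|\le\varepsilon M$ for $t\ge1$. Both $x$ and $\dot x$ are bounded. At a crossing $\tau$, integration by parts and $z=-ae^{-z}$ give
\begin{align*}
\int_0^\infty e^{-zs}\dot x(\tau+s)\diff s
&=z\int_0^\infty e^{-zs}x(\tau+s)\diff s\\
&=-a\int_1^\infty e^{-zs}x(\tau+s-1)\diff s ,
\end{align*}
that is,
\[
\int_0^1e^{-zs}\dot x(\tau+s)\diff s=-\int_1^\infty e^{-zs}h(\tau+s)\diff s .
\]
Multiply both sides by $e^{\beta+i\omega/2}$. The right side now has modulus at most $\varepsilon M/\beta$. On the left, $\dot x$ has one sign, and its weight has real part
\[
e^{\beta(1-s)}\cos\bigl(\omega(s-\tfrac12)\bigr)\ge\cos(\omega/2)>0 .
\]
Hence $\cos(\omega/2)\,|x(\tau+1)|\le\varepsilon M/\beta$. By \eqref{eq:M} this forces $\beta\cos(\omega/2)\le\varepsilon$, a contradiction.
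\end{proof}

\subsection{Application to the epidemic}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first $g$ from \eqref{eq:change}. If $a<k$, continuity of $g'$ at $0$ gives the hypotheses of Proposition~\ref{prop:stable}, with $b<k$, for small $\ell$. If $a>k$, Proposition~\ref{prop:unstable} applies for small $\ell$, and arbitrarily small histories produce solutions that leave $[-\ell,\ell]$. Near the equilibrium, $|\log(\It^*/\It)|$ and $|\It-\It^*|$ are bounded by constant multiples of each other. This proves the claims about \eqref{eq:loop}.

For $g(u)=au$, the same propositions apply with every $\ell$, taking $m=b=a$ in the first. This proves the claims about \eqref{eq:lin} in (i) and (ii), and the stability in (iii). Finally, when $\gamma d=\pi/2$, every multiple of $\cos\gamma t$ solves \eqref{eq:lin}, so that stability is not asymptotic.
\end{proof}

\section{Conclusions}\label{sec:conc}
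For a constant susceptible population and $\mathcal R_0>1$, the delay threshold of \cite{GRGL} can be proved without the general theory of delay equations. Stability for all delays below $\pi/(2\gamma)$ comes from the single differential inequality \eqref{eq:decay}, which holds near the equilibrium of the nonlinear model itself. The constant $\pi/2$ enters through Lemma~\ref{lem:quarter}. Its extremals are the sinusoids whose period is four times the delay, and these are the undamped oscillations of the first-order equation at the threshold.

\end{document}
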